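# On Landweber–Kaczmarz methods beyond the tangential cone condition: a planar diffusion coefficient from partial interior data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of $a\in H^2(\Omega)$ in $-\nabla\cdot(a\nabla u)=f$, $\Omega\subset\mathbb R^2$, from the values of $u$ on finitely many windows that need not cover $\Omega$. For nonzero $f\geqslant0$, the tangential cone condition is shown to fail on every interior window. We prove that the loping Landweber–Kaczmarz iteration is nevertheless a locally strongly convergent regularization method. The interface of the observed region must be Lipschitz, compact in $\Omega$ and free of critical points of $u$, and each unobserved component must reach $\partial\Omega$ at a noncritical point or contain a peak of $u$. Neither uniqueness nor a source condition is assumed. The result follows from a general theorem for systems with a Hilbert parameter space and uniformly smooth UMD data spaces. There, a strong cone condition is imposed only on the whole system, and only up to a quadratic, polynomially compact error in the parameter space.

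## 1. Introduction

### 1.1. Systems of nonlinear ill-posed equations with partial data

This paper provides a convergence analysis of the Landweber–Kaczmarz (LK) method for a class of systems to which the usual monotonicity argument does not apply.

Let $X$ be a real Hilbert space and $Y_1,\dots,Y_m$ real Banach spaces. We seek a solution of
$$F_i(x)=y_i,\qquad i=1,\dots,m,\tag{1}$$
given data with $\|y_i^\delta-y_i\|\leqslant\delta$. The standard theory requires each operator to satisfy, locally, the *tangential cone condition*
$$\|F_i(\tilde x)-F_i(x)-F_i'(x)(\tilde x-x)\|\leqslant c\,\|F_i(\tilde x)-F_i(x)\|\tag{2}$$
with $c<1$. Leitão and Marques Alves [19] motivate their analysis with the following problem.

**Example 1.1.** Let $\Omega\subset\mathbb R^2$ be a bounded, connected, smooth domain and $f\in H^1(\Omega)$. For $a\in X=H^2(\Omega)$ with $\min_{\overline\Omega} a>0$, let $u(a)$ solve
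$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.$$
Given sets $\Omega_i\subset\Omega$ of positive measure (the *windows*) and $r\in(1,\infty)$, put $Y_i=L^r(\Omega_i)$ and $F_i(a)=u(a)|_{\Omega_i}$.

The verification of (2) to which [19] refers is for complete data, $m=1$ and $\Omega_1=\Omega$ [14]. It cannot be extended to interior windows: for nonzero $f\geqslant 0$, condition (2) fails there for every constant $c$ (proposition 5.1). Thus, the theory in [19] does not decide whether the LK method converges for this example.

### 1.2. Nonlinearity conditions

The following results are the closest to ours.

- Condition (2) underlies the analysis of the Landweber iteration [9], of its Kaczmarz versions [18, 8] and of their Banach space extensions [14, 19, 12]. A cone condition on the whole system is used for stochastic gradient descent in [11].
- Affinely invariant conditions are combined with source conditions in [4]. Range invariance of the derivative gives convergence of variational and Newton-type methods for arbitrary observations [13]. For a single scalar diffusion coefficient, however, its verification loses a derivative in dimensions greater than one [13, example 3].
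- Conditions that include both (2) and convexity are introduced in [16]. They also fail in the setting of proposition 5.1.
- Hölder stability in the norm of $X$ can replace (2) [3, 10]. It implies local uniqueness, which proposition 5.1 excludes.

To our knowledge, no convergence theorem for a Landweber-type iteration has been available for example 1.1 with incomplete data.

### 1.3. The method and the main results

We consider the loping LK iteration [8, 19]
$$x_{n+1}=x_n-\mu_nF_{i_n}'(x_n)^*J(R_n),\qquad R_n=F_{i_n}(x_n)-y_{i_n}^\delta .\tag{3}$$
Here $i_n=(n\bmod m)+1$ and $J$ is the normalized duality mapping. We set $\mu_n=\mu$ if $\|R_n\|>\tau\delta$, and $\mu_n=0$ otherwise. The case $m=1$ is the Landweber iteration with the discrepancy principle.

With $F=(F_1,\dots,F_m)$, we replace (2) by
$$\big\|F(\tilde x)-F(x)-F'(x)\big(\tilde x-x+k(x,\tilde x)\big)\big\|\leqslant L\|\tilde x-x\|\,\|F(\tilde x)-F(x)\|.\tag{4}$$
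The *defect* $k(x,\tilde x)\in X$ is of second order and is Lipschitz in $x$ with respect to a polynomially compact seminorm (assumption 3.1). It need not vanish when $F(x)=F(\tilde x)$, so the solution set may be curved. The range of $F'(x)$ may vary with $x$. For uniformly smooth UMD data spaces, we prove local strong convergence and the regularization property (theorems 4.2 and 4.3).

We then verify (4) for example 1.1 near a solution $a^\dagger$, under the following conditions on the windows and on $u^\dagger=u(a^\dagger)$ (theorem 5.4).

**(W1)** Up to a null set, $\bigcup_i\Omega_i$ is a Lipschitz open set $\omega$. Its interface $\Gamma=\partial\omega\cap\Omega$ is compact (possibly empty).

**(W2)** $\nabla u^\dagger\neq0$ on $\Gamma$.

**(W3)** Each component $O'$ of $O=\Omega\setminus\overline\omega$ either has a boundary point on $\partial\Omega$ at which $\nabla u^\dagger\ne0$, or satisfies $\sup_{O'}u^\dagger>\max_{\partial O'}u^\dagger$.

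Condition (W3) is automatic if $\overline\omega\subset\Omega$, $O$ is connected and $\int_\Omega f\neq0$. So, when $\int_\Omega f\ne0$, one may observe on arbitrarily small discs with disjoint closures in $\Omega$, provided their boundaries avoid the critical points of $u^\dagger$. All three conditions hold if the windows cover $\Omega$.

*Outline of the manuscript*

Section 2 collects some inequalities. Section 3 formulates the algorithm and proves a substitute for monotonicity of the error. Section 4 contains the convergence theorems, and section 5 treats example 1.1. Section 6 lists what remains open.

## 2. Overview of the tools

### 2.1. Data spaces

Each $Y_i$ is assumed to be uniformly smooth and UMD, as are Hilbert spaces and $L^r$ for $1<r<\infty$. Then $J$ is single valued and norm continuous, with $\langle Jv,v\rangle=\|v\|^2=\|Jv\|^2$. We write $Y$ for the $\ell^2$-sum of the $Y_i$.

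**Proposition 2.1.** *The maps*
$$(g_j)\mapsto\Big(\sum_{j}\frac{g_j}{\ell-j+\frac12}\Big)_\ell,\qquad (g_j)\mapsto\Big(\sum_{j>\ell}\frac{g_j}{j+\frac12}\Big)_\ell$$
*are bounded on $\ell^2(\mathbb N_0;Y)$.*

**Proof.** Up to a summable convolution kernel, the first map is the discrete Hilbert transform, which is bounded for UMD spaces [2]. The second assertion is the dual form of Hardy's inequality. □

### 2.2. Variation and compactness

For a finite sequence $\xi=(\xi_j)$ in $X$, let $V_\alpha(\xi)$ be the maximum of $(\sum_i\|\xi_{j_{i+1}}-\xi_{j_i}\|^\alpha)^{1/\alpha}$ over increasing index sequences. We use Young's inequality [21], whose proof is the same for scalar and vector sequences.

**Proposition 2.2.** *For $1\leqslant\alpha<2$ and finite sequences $\xi,\phi$ in $X$ of the same length,*
$$\Big|\sum_j\langle\xi_{j+1}-\xi_j,\phi_j-\phi_0\rangle\Big|\leqslant C_\alpha V_2(\xi)V_\alpha(\phi).$$

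We call a seminorm $|h|=\|Sh\|$ *polynomially compact* if $S$ is a compact linear map from $X$ to a Hilbert space with singular values $s_j(S)\leqslant j^{-\gamma}$, for some $\gamma\in(0,\frac12)$. In particular, $|h|\leqslant\|h\|$.

**Proposition 2.3.** *If $h_1,\dots,h_n\in X$ satisfy $\sum_j|\langle h_i,h_j\rangle|\leqslant\varepsilon$ for every $i$, then $\sum_i|h_i|^2\leqslant\varepsilon n^{1-2\gamma}/(1-2\gamma)$.*

**Proof.** By Schur's test, the map $H:\mathbb R^n\to X$ with columns $h_i$ satisfies $\|H\|^2\leqslant\varepsilon$. Hence $\sum_i|h_i|^2=\sum_{j\leqslant n}s_j(SH)^2\leqslant\varepsilon\sum_{j\leqslant n}j^{-2\gamma}$. □

## 3. The LK algorithm under a cone condition with compact defect

Let $x^\dagger$ solve (1), and let $B_\eta$ be the closed ball of radius $\eta$ about $x^\dagger$.

**Assumption 3.1.** There are $\eta_0,L>0$ and a polynomially compact seminorm $|\cdot|$ such that:

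**(A0)** Each $F_i$ is of class $C^1$ near $B_{\eta_0}$, and $\|F_i'(x)\|\leqslant1$ on $B_{\eta_0}$.

**(A1)** Inequality (4) holds on $B_{\eta_0}$, with a map $k:B_{\eta_0}\times B_{\eta_0}\to X$ satisfying $k(x,x)=0$.

**(A2)** For all $x,x',\tilde x\in B_{\eta_0}$,
$$\|k(x,\tilde x)-k(x',\tilde x)\|\leqslant L\big(\|x-\tilde x\|+\|x'-\tilde x\|\big)\,|x-x'|.$$

**Algorithm 3.1.** Choose $\tau>1$, $0<\mu<2(1-1/\tau)$ and an initial guess $x_0$. For $\ell=0,1,\dots$, perform the $\ell$th *cycle*, consisting of the steps (3) with $\ell m\leqslant n<(\ell+1)m$. Stop at the first cycle $\hat\ell$ in which all $\mu_n$ vanish, and return $x_{\hat\ell m}$.

If continued after stopping, the sequence (3) is constant.

Let $\lambda_n\in Y^*$ have $i_n$th component $\mu_nJ(R_n)$ and all other components zero. Then $x_{n+1}-x_n=-F'(x_n)^*\lambda_n$ and $\|x_{n+1}-x_n\|\leqslant\|\lambda_n\|$. Define
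$$z_\ell=x_{\ell m},\qquad g_\ell=F(z_\ell)-y,\qquad \Lambda_\ell=\sum_{n=\ell m}^{(\ell+1)m-1}\lambda_n,\qquad\rho_\ell=\|\Lambda_\ell\|.$$
Thus $\rho_\ell^2$ is the sum of $\|\lambda_n\|^2$ over the cycle. For integers $s\leqslant t$, put
$$\Lambda(s,t)=\sum_{s\leqslant\ell<t}\Lambda_\ell,\qquad P(s,t)=\sum_{s\leqslant\ell<t}\rho_\ell,\qquad E(s,t)=\sum_{s\leqslant\ell<t}\rho_\ell^2 .$$
We call $E(s,t)$ the *energy* of $[s,t]$. The accumulated effect of the defect is measured by
$$\mathcal A(s,t)=\sup_\phi\Big|\sum_{s\leqslant\ell<t}\langle z_{\ell+1}-z_\ell,\phi_\ell-\phi_s\rangle\Big|,\tag{5}$$
where $\phi_s,\dots,\phi_t\in X$ are subject to $\|\phi_i-\phi_j\|\leqslant|z_i-z_j|$. Our main task is to prove $\mathcal A\leqslant CE$, independently of the number of steps.

Let $0<\eta\leqslant\min\{1,\eta_0\}$. We call an integer $N\geqslant0$ *admissible* if $x_0,\dots,x_{Nm}\in B_\eta$, $\rho_\ell>0$ for $\ell<N$, and $E(0,N)\leqslant\eta^2$. In this section, $N$ is admissible and all intervals have integer endpoints in $[0,N]$.

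Constants $C$ in sections 3 and 4 depend only on $m,L,\gamma,\mu,\tau$ and $Y$. In particular, they do not depend on $\eta$, which is taken sufficiently small in terms of them.

**Lemma 3.2 (Energy identity).** *For $\ell<N$,*
$$\|g_\ell\|+\|g_{\ell+1}\|\leqslant C\rho_\ell .\tag{6}$$
*Moreover, with $c_0=(1-1/\tau)/\mu-\frac12>0$, there are numbers $e_\ell\in[c_0\rho_\ell^2,C\rho_\ell^2]$ with the following property. Let $\tilde x\in B_\eta$ and $\tilde g=F(\tilde x)-y$. If $M$ bounds $E(s,t)^{1/2}$ and all $\|z_\ell-\tilde x\|$, $s\leqslant\ell\leqslant t$, then*
$$\tfrac12\|z_t-\tilde x\|^2-\tfrac12\|z_s-\tilde x\|^2+\sum_{s\leqslant\ell<t}e_\ell=\langle\Lambda(s,t),\tilde g\rangle+\theta,\tag{7}$$
*where*
$$|\theta|\leqslant CM\big(E(s,t)+\|\tilde g\|P(s,t)+M^2+\mathcal A(s,t)\big).\tag{8}$$

**Proof.** Cycle $\ell$ contains a step with $\mu_n=\mu$, so $\mu\tau\delta\leqslant\rho_\ell$. Hence $\|R_n\|\leqslant\rho_\ell/\mu$ at every step of this cycle. Any two of $x_{\ell m},\dots,x_{(\ell+1)m}$ differ by at most $\sqrt m\,\rho_\ell$. By (A0), $\|F(x_n)-y\|\leqslant C\rho_\ell$ for all these iterates, which gives (6).

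Let $e_\ell$ be the sum over the cycle of $\langle\lambda_n,F(x_n)-y\rangle-\frac12\|x_{n+1}-x_n\|^2$. Its bounds follow from
$$\mu^{-1}(1-1/\tau)\|\lambda_n\|^2\leqslant\langle\lambda_n,F(x_n)-y\rangle\leqslant2\mu^{-1}\|\lambda_n\|^2 .$$
Denote by $v_n$ the vector on the left of (4) for $x=x_n$. Then
$$\langle x_{n+1}-x_n,x_n-\tilde x\rangle=\langle\lambda_n,F(\tilde x)-F(x_n)-v_n\rangle+\langle x_{n+1}-x_n,k(x_n,\tilde x)\rangle .$$
In cycle $\ell$, we have $\|v_n\|\leqslant CM(\rho_\ell+\|\tilde g\|)$ and $\|k(x_n,\tilde x)-k(z_\ell,\tilde x)\|\leqslant CM\rho_\ell$. Summation gives (7), where $\theta$ differs from
$$\sum_{s\leqslant\ell<t}\langle z_{\ell+1}-z_\ell,k(z_\ell,\tilde x)\rangle$$
by at most $CM(E(s,t)+\|\tilde g\|P(s,t))$. By (A2), the modulus of this sum is at most $2LM\mathcal A(s,t)+\|z_t-z_s\|\,\|k(z_s,\tilde x)\|$. The last product is at most $2LM^3$. □

Call an interval *good* if $\mathcal A\leqslant\eta^{-1/2}E$ on all of its subintervals. We shall improve this bound on good intervals and deduce that all intervals are good. The first step uses comparison with an iterate of smallest residual, as in [9, 18].

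**Lemma 3.3.** *Let $[s,t]$ be good, $s<t$, and $E=E(s,t)$. Then*
$$\|z_i-z_j\|^2\leqslant CE\quad(i,j\in[s,t]),\tag{9}$$
$$E\leqslant C(t-s)\rho_s^2 .\tag{10}$$
*Furthermore, for $i\leqslant j$ and $i',j'$ in $[s,t]$,*
$$\big|\langle z_j-z_i,z_{j'}-z_{i'}\rangle+\langle\Lambda(i,j),g_{j'}-g_{i'}\rangle\big|\leqslant CE^{1/4}\big(E+(\|g_{i'}\|+\|g_{j'}\|)P(i,j)\big).\tag{11}$$

**Proof.** Let $j\in[s,t)$ minimize $\rho_j$. By (6), $\|g_j\|P(s,t)\leqslant CE$. Set
$$M=\max\Big\{E^{1/2},\max_{s\leqslant\ell\leqslant t}\|z_\ell-z_j\|\Big\}\leqslant2\eta .$$
Apply (7) with $\tilde x=z_j$ on the interval between $j$ and $\ell$. This gives $\|z_\ell-z_j\|^2\leqslant CE+C\eta M^2$. For small $\eta$, it follows that $M^2\leqslant CE$, which proves (9).

Consequently, if $\tilde x$ is one of $z_s,\dots,z_t$, we may take $M=CE^{1/2}$ in (8). Since $E^{1/4}\leqslant\eta^{1/2}$, on each $[i,j]\subset[s,t]$ we obtain
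$$|\theta|\leqslant CE^{1/4}\big(E+\|\tilde g\|P(i,j)\big).$$
The choice $\tilde x=z_s$ on $[s,t]$ yields $c_0E\leqslant C\rho_s((t-s)E)^{1/2}+C\eta^{1/2}E$, and hence (10). Finally, subtracting the identities (7) on $[i,j]$ for $\tilde x=z_{i'}$ and $\tilde x=z_{j'}$ gives (11). □

The next lemma treats intervals on which the residual does not drop much. Its proof bounds a half derivative in time by means of the Hilbert transform, a device from the theory of parabolic equations [15].

**Lemma 3.4.** *If $[s,t]$ is good and $\rho_\ell\geqslant\rho_s/2$ for $s\leqslant\ell<t$, then $\mathcal A(s,t)\leqslant CE(s,t)$.*

**Proof.** Relabel the interval as $[0,T]$ and put $E=E(0,T)$, so that $T\rho_0^2\leqslant4E$.

*Step 1: short intervals have small energy.* By (10), there is a constant $\kappa\in(0,\frac12]$ with $\rho_i^2\geqslant\kappa E(i,j)/(j-i)$ for $i<j$. Equivalently,
$$E(i+1,j)\leqslant\Big(1-\frac{\kappa}{j-i}\Big)E(i,j).$$
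Iterate this inequality and use $E(0,j)\leqslant Cj\rho_0^2\leqslant CEj/T$. We find
$$E(i,j)\leqslant\Big(\frac{j-i+1}{j+1}\Big)^\kappa E(0,j)\leqslant CE\Big(\frac{j-i}{T}\Big)^\kappa .\tag{12}$$

*Step 2: the half derivative.* We claim that
$$Q:=\sum_{0\leqslant i<j\leqslant T}\frac{\|z_j-z_i\|^2}{(j-i)^2-\frac14}\leqslant CE .\tag{13}$$
Use (11) on $[i,j]$ to replace $\|z_j-z_i\|^2$ by $\langle\Lambda(i,j),g_i-g_j\rangle$. By (6), $\sum_{j=0}^T\|g_j\|^2\leqslant CE$. For fixed $h=j-i$, the Cauchy–Schwarz inequality therefore gives
$$\sum_i\Big(E(i,i+h)+(\|g_i\|+\|g_{i+h}\|)P(i,i+h)\Big)\leqslant ChE .$$
By (12) and $E\leqslant1$, the total replacement error is at most $CE\sum_{h\leqslant T}h^{-1}(h/T)^{\kappa/4}\leqslant CE$.

The weights telescope, because $(h^2-\frac14)^{-1}=(h-\frac12)^{-1}-(h+\frac12)^{-1}$. So the sum obtained after the replacement equals
$$\sum_{\ell=0}^{T-1}\Big\langle\Lambda_\ell,\ \sum_{j=0}^T\frac{g_j}{\ell-j+\frac12}-\sum_{j=0}^{\ell}\frac{g_j}{T-j+\frac12}+\sum_{j=\ell+1}^T\frac{g_j}{j+\frac12}\Big\rangle .$$
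The second inner sum is the mirror image of the third. Proposition 2.1 bounds the whole expression by $CE$, which proves (13).

*Step 3: summation.* Fix $\phi$ as in (5). To a partition of $[0,T]$ assign the sum of $\langle z_j-z_i,\phi_i-\phi_0\rangle$ over its intervals $[i,j]$. The trivial partition gives zero, and the finest one gives the sum in (5). Inserting a point $\ell$ into $[i,j]$ changes the value by $\langle z_j-z_\ell,\phi_\ell-\phi_i\rangle$. The modulus of this change is at most
$$\tfrac12\|z_\ell-z_i\|^2+\tfrac12\|z_j-z_\ell\|^2 .$$

Insert $1,\dots,T-1$ in uniformly random order, as in the analysis of quicksort. An interval of length $h<T$ is created with probability $2/(h(h+1))$ if both endpoints are interior, and with probability $1/h$ otherwise. Taking expectations and using (9), (12) and (13), we get
$$\mathcal A(0,T)\leqslant Q+CE\sum_{h\leqslant T}h^{-1}(h/T)^\kappa\leqslant CE .\qquad\square$$

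Across different residual levels, the increments are almost orthogonal. This is where compactness is used.

**Lemma 3.5.** *If $[s,t]$ is good, then $\mathcal A(s,t)\leqslant CE(s,t)$.*

**Proof.** Let $s<t$, $E=E(s,t)$ and $\sigma_0=s$. Define $\sigma_{j+1}$ as the first $\ell\in(\sigma_j,t)$ with $\rho_\ell<\rho_{\sigma_j}/2$, for as long as one exists. Let $\sigma_K$ be the last index obtained, and put $\sigma_{K+1}=t$.

Apply lemma 3.4 on each $[\sigma_j,\sigma_{j+1}]$, and use (9) for the last increment. The sum in (5) then differs by at most $CE$ from
$$\sum_{j<K}\langle z_{\sigma_{j+1}}-z_{\sigma_j},\phi_{\sigma_j}-\phi_s\rangle .$$
By (9), the sequence $(z_{\sigma_j})$ has $V_2\leqslant CE^{1/2}$. In view of proposition 2.2, it suffices to find $\alpha\in[1,2)$, depending only on $\gamma$, such that
$$\sum_i|h_i|^\alpha\leqslant CE^{\alpha/2},\qquad h_i=z_{t_i}-z_{s_i},\tag{14}$$
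for every family of nonoverlapping intervals $[s_i,t_i]$ with endpoints $s_i<t_i$ in $\{\sigma_0,\dots,\sigma_K\}$.

Fix an integer $\nu\geqslant0$, and put $\varepsilon=2^{-\nu}E$ and $n=2^{\nu/9}$. Consider the intervals of the family whose energy lies in $(\varepsilon/2,\varepsilon]$. There are at most $2^{\nu+1}$ of them. Group them according to the integer part of $E(s,s_i)/(n\varepsilon)$. There are at most $2^{\nu+1}/n$ groups. Each has at most $3n$ members and is contained in an interval of energy at most $2n\varepsilon$.

Number the members of one group from left to right, and let $i<j$. The construction of the $\sigma$'s gives $\rho_\ell\geqslant\rho_{t_i}$ on $[s_i,t_i)$, and therefore
$$\|\Lambda(s_i,t_i)\|\leqslant P(s_i,t_i)\leqslant\varepsilon/\rho_{t_i}.$$
Together with (6), it also gives $\|g_{s_j}\|+\|g_{t_j}\|\leqslant C2^{i-j}\rho_{t_i}$. Hence (11) yields
$$|\langle h_i,h_j\rangle|\leqslant C\varepsilon2^{i-j}+C(n\varepsilon)^{5/4}.$$
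Moreover, $\|h_i\|^2\leqslant C\varepsilon$ by (9). Since $n^9\varepsilon=E\leqslant1$, the absolute row sums of the Gram matrix of the group are at most $C\varepsilon$.

By proposition 2.3, the sum of $|h_i|^2$ over one group is at most $C\varepsilon n^{1-2\gamma}$. The sum over all groups is thus at most $CE2^{-2\gamma\nu/9}$. By Hölder's inequality, these intervals contribute at most
$$CE^{\alpha/2}\,2^{\nu(1-\alpha/2-\gamma\alpha/9)}$$
to (14). For $\alpha$ close to $2$, this is summable in $\nu$. □

**Proposition 3.6 (Quasi-monotonicity).** *For sufficiently small $\eta$, every interval in $[0,N]$ is good. In particular, (9) holds on every interval. Moreover, every solution $\tilde x\in B_\eta$ of (1) satisfies*
$$\|z_t-\tilde x\|^2+c_0E(s,t)\leqslant2\|z_s-\tilde x\|^2,\qquad0\leqslant s\leqslant t\leqslant N.\tag{15}$$

**Proof.** On intervals of length at most one, $\mathcal A=0$. If all intervals shorter than $[s,t]$ are good, lemma 3.5 and (9) give
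$$\mathcal A(s,t)\leqslant\mathcal A(s,t-1)+\|z_t-z_{t-1}\|\,\|z_{t-1}-z_s\|\leqslant CE(s,t).$$
The constant does not depend on the length or on $\eta$. So it is at most $\eta^{-1/2}$ for small $\eta$, and the first assertion follows by induction.

Now use (7) with $\tilde g=0$ and the smallest permitted $M$. Then $M\leqslant2\eta$ and $M^2\leqslant2\|z_s-\tilde x\|^2+CE(s,t)$. By (8) and lemma 3.5,
$$|\theta|\leqslant C\eta\big(E(s,t)+\|z_s-\tilde x\|^2\big).$$
For small $\eta$, this gives (15). □

## 4. Convergence analysis

We fix $\eta$ as in proposition 3.6 and first remove the admissibility hypothesis.

**Lemma 4.1.** *There is $\eta_1>0$, independent of $\delta$ and $y^\delta$, such that for $x_0\in B_{\eta_1}$ all iterates lie in $B_\eta$ and every integer $0\leqslant N\leqslant\hat\ell$ is admissible.*

**Proof.** The integer $0$ is admissible if $\eta_1\leqslant\eta$. Let $N$ be admissible. By (15), $\|z_N-x^\dagger\|\leqslant\sqrt2\,\eta_1$ and $E(0,N)\leqslant2\eta_1^2/c_0$.

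If $x_n\in B_\eta$ and $\mu_n=\mu$, then $\|R_n\|\leqslant\|x_n-x^\dagger\|+\|R_n\|/\tau$. It follows that $\|\lambda_n\|\leqslant2\|x_n-x^\dagger\|$. So the error grows by at most the factor $3^m$ during cycle $N$, and $\rho_N\leqslant C\eta_1$.

For small $\eta_1$, this cycle remains in $B_\eta$ and $E(0,N+1)\leqslant\eta^2$. Thus either $N=\hat\ell$, or $N+1$ is admissible. □

**Theorem 4.2 (Convergence for exact data).** *Let $X$ be a Hilbert space, let the $Y_i$ be uniformly smooth UMD spaces, and let assumption 3.1 hold. If $\delta=0$ and $x_0\in B_{\eta_1}$, the iterates of algorithm 3.1 converge strongly to a solution $x_*$ of (1), and $\|x_*-x^\dagger\|\leqslant\sqrt2\,\|x_0-x^\dagger\|$.*

**Proof.** If $\hat\ell<\infty$, the final iterate solves (1). Otherwise, (15) gives $\sum_\ell\rho_\ell^2<\infty$, and $(z_\ell)$ is a Cauchy sequence by (9). The iterates in cycle $\ell$ are within $\sqrt m\,\rho_\ell$ of $z_\ell$, so $(x_n)$ has the same limit $x_*$. By (6), $F(x_*)=y$. In both cases, the bound follows from (15). □

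**Theorem 4.3 (Semi-convergence).** *Under the same assumptions on the spaces, on $F$ and on $x_0$, let $\delta>0$. Then algorithm 3.1 stops, with $\hat\ell\leqslant C\|x_0-x^\dagger\|^2\delta^{-2}$. As $\delta\to0$, its output converges strongly to the solution $x_*$ of theorem 4.2, for any data with $\|y_i^\delta-y_i\|\leqslant\delta$.*

**Proof.** For $\ell<\hat\ell$, we have $\rho_\ell\geqslant\mu\tau\delta$. So (15) gives the bound on $\hat\ell$.

Mark the noisy iterates by a superscript $\delta$. We show by induction that $x_n^\delta\to x_n$ for each fixed $n$. If the exact residual $R_n$ is nonzero, then $\mu_n^\delta=\mu$ for small $\delta$, and continuity of $F'$ and $J$ applies. If $R_n=0$, the noisy step has length at most $\mu\|R_n^\delta\|\to0$.

Fix $s$. The output equals $z_s^\delta$ if $\hat\ell\leqslant s$. Otherwise, (15) applies with $\tilde x=x_*$. Therefore
$$\limsup_{\delta\to0}\|z^\delta_{\hat\ell}-x_*\|\leqslant\sqrt2\,\|z_s-x_*\| .$$
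Letting $s\to\infty$ completes the proof. □

## 5. The diffusion problem with partial interior data

### 5.1. The forward operator

We return to example 1.1 and write $A_a=-\nabla\cdot(a\nabla\,\cdot\,)$. In the plane, $a\in H^2$ is continuous and $\nabla a\in L^q$ for all $q<\infty$. Thus
$$\|A_bp\|_{L^q}\leqslant C\|b\|_{H^2}\|p\|_{W^{2,q}},\qquad1<q<\infty .\tag{16}$$
For positive $a$, the operator $A_a$ is an injective compact perturbation of $-a\Delta$, both from $W^{2,q}\cap H_0^1$ to $L^q$ and from $H^3\cap H^1_0$ to $H^1$. By regularity for the Laplacian [7], it is an isomorphism in both cases. Hence $a\mapsto u(a)\in H^3\subset C^1(\overline\Omega)$ is smooth, and
$$A_a\big(u(\tilde a)-u(a)\big)=\nabla\cdot\big((\tilde a-a)\nabla u(\tilde a)\big),\qquad u'(a)h=A_a^{-1}\nabla\cdot(h\nabla u(a)).\tag{17}$$

The embedding $H^2(\Omega)\subset H^{3/2}(\Omega)$ has singular values $O(j^{-1/4})$ [5]. We take for $|\cdot|$ a multiple of the $H^{3/2}$ norm that is polynomially compact. By (17) and Sobolev embedding, for $a,a'$ near $a^\dagger$,
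$$\|u(a)-u(a')\|_{W^{2,4}}\leqslant C\|a-a'\|_{W^{1,4}}\leqslant C|a-a'| .\tag{18}$$

### 5.2. Failure of the tangential cone condition

**Proposition 5.1.** *Let $f\geqslant0$, $f\neq0$, and let $U$ have positive measure, with $\overline U\subset\Omega$. Every $H^2$-neighbourhood of every positive $a\in H^2(\Omega)$ contains an $\tilde a$ such that, on $U$,*
$$u(\tilde a)=u(a),\qquad u'(a)(\tilde a-a)=\mathrm{const}<0 .$$
*Hence (2) fails, for every constant $c$, on every window with $\overline\Omega_i\subset\Omega$.*

**Proof.** Put $u=u(a)$. By the strong maximum principle, $s_0=\min_{\overline U}u>0$. Take $0\ne\psi\in C_c^\infty(0,s_0)$ and, for small $t\ne0$, set
$$\beta(s)=s+t\psi(s),\qquad\tilde a=a/\beta'(u).$$
Then $\tilde a\to a$ in $H^2$ as $t\to0$. Since $\tilde a\nabla\beta(u)=a\nabla u$, we have $u(\tilde a)=\beta(u)$, which equals $u$ on $U$.

Let $G(s)=\int_0^s(1/\beta'-1)$. Then $(\tilde a-a)\nabla u=a\nabla G(u)$, so $u'(a)(\tilde a-a)=-G(u)$. Because $\int_0^{s_0}(\beta'-1)=0$, on $U$ we have
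$$G(u)=\int_0^{s_0}\frac{(\beta'-1)^2}{\beta'}>0 .\qquad\square$$

The same computation applies in $W^{1,q}(\Omega)$, $2<q<\infty$, the Banach space setting of [19].

Monotonicity of the error fails too. Suppose that $U$ contains all windows, and let $a=a^\dagger$, $\delta=0$ and $x_0=a+\epsilon(\tilde a-a)$ with $\epsilon>0$ small. Then
$$\langle F_1'(x_0)^*J(R_0),x_0-\tilde a\rangle=-\epsilon\|F_1'(a)(\tilde a-a)\|^2+o(\epsilon)<0 .$$
So the first step increases the distance to the solution $\tilde a$. The squared norm of the gradient is $O(\epsilon^2)$. For $m=1$ and $r=2$, this also rules out the conditions $NC(\gamma,\beta)$ of [16].

### 5.3. An estimate in the unobserved region

Assume (W1)–(W3) and $O\neq\emptyset$, and put $d=\operatorname{dist}(\cdot,\Gamma)$. The one-dimensional Hardy inequalities, applied along vertical lines in Lipschitz charts of $\Gamma$, give the following two estimates. First, for $1<q<\infty$,
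$$\|d^{-2}w\|_{L^q(O)}\leqslant C\|w\|_{W^{2,q}(\Omega)}\quad\text{if }w=0\text{ in }\omega.\tag{19}$$
Second, for a sufficiently small fixed $t_0>0$ and $g\in H^1_{\rm loc}(O)$,
$$\|d^2g\|_{L^2(O)}\leqslant C\|d^3\nabla g\|_{L^2(O)}\quad\text{if }g=0\text{ where }d>t_0 .\tag{20}$$

Let $\mathcal P$ consist of the functions $p$ on $O$ that are $H^1$ away from $\Gamma$, vanish on $\partial O\cap\partial\Omega$, and satisfy
$$\|p\|_{\mathcal P}=\|d^2\nabla p\|_{L^2(O)}<\infty .$$
In each component not meeting $\partial\Omega$, we normalize $p$ to have mean zero on a fixed interior disc. By the Poincaré inequality, $\mathcal P$ is a Hilbert space. By Rellich's theorem, restriction to $L^2(O\cap\{d>t\})$ is compact for every $t>0$.

Let $\mathcal V$ be the completion of $C_c^\infty(O)$ in the norm $\|d^{-2}\nabla v\|_{L^2}$. Define
$$N_a:\mathcal P\to\mathcal V^*\times H^{-2}(O),\qquad N_ap=\big(A_ap,\ \nabla u(a)\cdot\nabla p\big).$$
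By (19), this operator is bounded. Using (18) as well, we get
$$\|N_a-N_{a'}\|\leqslant C\big(\|a-a'\|_\infty+\|\nabla u(a)-\nabla u(a')\|_\infty\big)\leqslant C|a-a'| .\tag{21}$$

The next lemma says that one directional derivative of a solution of $A_{a^\dagger}p=0$ controls its whole gradient. The combination of interior estimates with Hardy's inequality follows a known pattern of proof for Korn's inequality [17].

**Lemma 5.2.** *There is $C$ such that $\|p\|_{\mathcal P}\leqslant C\|N_{a^\dagger}p\|$ for all $p\in\mathcal P$.*

**Proof.** Write $A=A_{a^\dagger}$, $u=u^\dagger$ and $N=N_{a^\dagger}$. On a disc, we use the norms of $H^{-1}$ and $H^{-2}$ dual to $\|\nabla v\|_{L^2}$ and $\|\nabla^2v\|_{L^2}$.

*Step 1: a local estimate.* Let $B$ be a disc of radius $\varrho$, $e$ a unit vector, and $(\nabla p)_B$ the mean of $\nabla p$ on $B$. For $p\in H^1(2B)$, we claim
$$\varrho^2\|\nabla p-(\nabla p)_B\|_{L^2(B)}\leqslant C\big(\varrho^2\|\Delta p\|_{H^{-1}(2B)}+\|\partial_ep\|_{H^{-2}(2B)}\big).\tag{22}$$
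By scaling, assume $\varrho=1$. After subtracting the function in $H_0^1(2B)$ with the same Laplacian, we may assume that $p$ is harmonic. The mean value property then gives $\|\nabla\partial_ep\|_{L^2(B)}\leqslant C\|\partial_ep\|_{H^{-2}(2B)}$. In the plane, the only remaining second derivative is $\partial_{e^\perp}^2p=-\partial_e^2p$. The Poincaré inequality now proves (22).

*Step 2: summation near $\Gamma$.* For small $t$, let $\Sigma=O\cap\{d\leqslant t\}$. Choose Whitney discs $B_j$ with centres $\xi_j\in\Sigma$ and radii $\varrho_j=d(\xi_j)/4$, such that the discs $\frac12B_j$ cover $\Sigma$ and the discs $2B_j\subset O$ have bounded overlap.

By (W2), $\nabla u$ is bounded away from zero on $\Sigma$. Apply (22) on $B_j$ with $e$ parallel to $\nabla u(\xi_j)$, and compare $a^\dagger$ and $\nabla u$ with their values at $\xi_j$. Denoting the left side of (22) by $o_j$, we obtain
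$$o_j\leqslant C\big(\varrho_j^2\|Ap\|_{H^{-1}(2B_j)}+\|\nabla u\cdot\nabla p\|_{H^{-2}(2B_j)}+\epsilon(t)\|d^2\nabla p\|_{L^2(2B_j)}\big).$$
Here $\epsilon(t)\to0$ as $t\to0$, by uniform continuity. Testing with sums of functions supported in the discs $2B_j$ gives
$$\Theta:=\Big(\sum_jo_j^2\Big)^{1/2}\leqslant C\|Np\|+C\epsilon(t)\|p\|_{\mathcal P},\tag{23}$$
with $C$ independent of $t$.

Take a partition of unity $(\varphi_j)$ on $\Sigma$, with $\varphi_j$ supported in $\frac34B_j$ and $\|\nabla\varphi_j\|_\infty\leqslant C/\varrho_j$. Put $g=\sum_j\varphi_j(\nabla p)_{B_j}$. If two supports meet, then $B_i\cap B_j$ contains a disc of comparable radius. The corresponding means therefore differ by at most $C\varrho_j^{-3}(o_i+o_j)$. Consequently,
$$\|d^2(\nabla p-g)\|_{L^2(\Sigma)}+\|d^3\nabla g\|_{L^2(\Sigma)}\leqslant C\Theta .$$

Apply (20) to $\chi g$, where $\chi=1$ for $d\leqslant t/2$, $\chi=0$ for $d\geqslant t$, and $\|\nabla\chi\|_\infty\leqslant2/t$. This gives
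$$\|p\|_{\mathcal P}\leqslant C\Theta+C\|\nabla p\|_{L^2(O\cap\{d>t/2\})},$$
again with $C$ independent of $t$. Fix $t$ so small that the last term of (23) can be absorbed. Caccioppoli's inequality, which holds up to $\partial\Omega$ because $p$ vanishes there, then yields
$$\|p\|_{\mathcal P}\leqslant C\|Np\|+C\|p\|_{L^2(O\cap\{d>t/4\})}.$$
The last term is compact. So it remains only to prove that $N$ is injective.

*Step 3: injectivity.* Let $Ap=0$ and $\nabla u\cdot\nabla p=0$ in a component $O'$. We use unique continuation: a weak solution of a uniformly elliptic divergence form equation in a connected planar domain is constant if it is constant on a nonempty open subset [1].

In the first case of (W3), $\nabla u$ is nonzero and normal on an arc of $\partial O'\cap\partial\Omega$. By elliptic regularity, $p$ is $C^1$ up to this arc, and there $p=\partial_\nu p=0$. Its extension by zero across the arc is a weak solution. Hence $p=0$ in $O'$.

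In the second case, choose $s$ with $\max_{\partial O'}u<s<\sup_{O'}u$. Testing $Ap=0$ with $(u-s)_+p$ gives
$$\int_{O'}a^\dagger(u-s)_+\nabla p\cdot\nabla p=0 .$$
So $p$ is constant on an open subset, and therefore on $O'$. The boundary condition or the normalization gives $p=0$. □

**Corollary 5.3.** *Let $Z$ be the space of vector fields on $O$ with finite norm $\|V\|_Z=\|d^{-2}V\|_{L^2(O)}$. For $a$ near $a^\dagger$, there are linear maps $Q_a:Z\to H_0^2(O)$ with $\|Q_a\|\leqslant C$ and $\|Q_a-Q_{a'}\|\leqslant C|a-a'|$, such that*
$$\int_O(Q_aV)\nabla u(a)\cdot\nabla p=\int_OV\cdot\nabla p\tag{24}$$
*whenever $p\in H_0^1(\Omega)$ and $A_ap=0$ in $O$.*

**Proof.** By lemma 5.2 and (21), the left inverses $M_a=(N_a^*N_a)^{-1}N_a^*$ are uniformly bounded near $a^\dagger$ and Lipschitz with respect to $|\cdot|$. Each $V\in Z$ defines a functional $p\mapsto\int_OV\cdot\nabla p$ on $\mathcal P$. Its composition with $M_a$ is represented by a pair $(v,h)\in\mathcal V\times H_0^2(O)$. Thus
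$$\int_OV\cdot\nabla p=\langle A_ap,v\rangle+\int_Oh\nabla u(a)\cdot\nabla p,\qquad p\in\mathcal P.$$
Set $Q_aV=h$. The normalization in $\mathcal P$ does not affect this identity, so (24) follows. □

### 5.4. Convergence of the LK method

**Theorem 5.4.** *In example 1.1, let $a^\dagger\in H^2(\Omega)$ be a positive solution for which (W1)–(W3) hold. Let $\tau>1$ and $\mu>0$ satisfy*
$$\mu\max_i\|F_i'(a^\dagger)\|^2<2(1-1/\tau).$$
*Then, for every initial guess in an $H^2$-neighbourhood of $a^\dagger$, the following hold.*

*(i) For exact data, the iteration (3) converges in $H^2(\Omega)$ to a coefficient $a_*$ with $u(a_*)=u^\dagger$ on all windows.*

*(ii) For noisy data, it stops after $O(\delta^{-2})$ cycles, and its output converges to $a_*$ in $H^2(\Omega)$ as $\delta\to0$.*

**Proof.** Dividing the operators, the data and $\delta$ by $K>0$, and multiplying $\mu$ by $K^2$, leaves (3) unchanged. For $K$ slightly larger than $\max_i\|F_i'(a^\dagger)\|$, both (A0) and the step size condition hold on a small ball. It remains to verify (A1) and (A2).

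Let $a,\tilde a$ be near $a^\dagger$, and put $b=\tilde a-a$ and $w=u(\tilde a)-u(a)$. Let $\mathcal E$ be Stein's extension operator for $\omega$ [20], multiplied by a smooth cutoff that equals one on $\omega$ and vanishes near $\partial O\cap\partial\Omega$. It is bounded in both $L^r$ and $W^{2,4}$. Split
$$w=w_1+w_0,\qquad w_1=\mathcal E(w|_\omega).$$
Both parts vanish on $\partial\Omega$, and $w_0=0$ in $\omega$. Define
$$V(a,\tilde a)=w_0\,a\nabla(b/a),\qquad k(a,\tilde a)=-Q_aV(a,\tilde a),$$
with $k$ extended by zero to $\Omega$. If $O=\emptyset$, then $w_0=0$ and we take $k=0$.

*Verification of (A2).* Fix $\tilde a$. By (18) and (19), the maps $a\mapsto d^{-2}w_0$ and $a\mapsto a\nabla(b/a)$ are uniformly Lipschitz from $|\cdot|$ to $L^4(O)$. Both vanish at $a=\tilde a$. Hölder's inequality gives
$$\|V(a,\tilde a)\|_Z\leqslant C|\tilde a-a|^2,\qquad\|V(a,\tilde a)-V(a',\tilde a)\|_Z\leqslant C\big(|\tilde a-a|+|\tilde a-a'|\big)|a-a'| .$$
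Together with corollary 5.3, this proves (A2) and $k(a,a)=0$.

*Verification of (A1).* Let $r'=r/(r-1)$. Take $\lambda\in L^{r'}(\omega)$, extended by zero, and put $p=A_a^{-1}\lambda$. By (17),
$$\int_\omega\lambda\,(w-u'(a)b)=-\int_\Omega b\nabla w_1\cdot\nabla p-\int_\Omega b\nabla w_0\cdot\nabla p .$$
The first term is treated as for complete data [9, 14]. Integration by parts and (16) give
$$\Big|\int_\Omega b\nabla w_1\cdot\nabla p\Big|=\Big|\int_\Omega w_1A_bp\Big|\leqslant C\|b\|_{H^2}\|w\|_{L^r(\omega)}\|\lambda\|_{L^{r'}} .$$

For the second term, test $A_ap=\lambda$ with $(b/a)w_0$, which vanishes on $\omega$. Using (24) and (17), we obtain
$$-\int_\Omega b\nabla w_0\cdot\nabla p=\int_OV(a,\tilde a)\cdot\nabla p=-\int_\Omega k\nabla u(a)\cdot\nabla p=\int_\omega\lambda\,u'(a)k .$$
Taking the supremum over $\lambda$ of norm one yields
$$\|w-u'(a)(b+k)\|_{L^r(\omega)}\leqslant C\|b\|_{H^2}\|w\|_{L^r(\omega)} .$$
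The norm of $(v|_{\Omega_i})_i$ in $Y$ is equivalent to $\|v\|_{L^r(\omega)}$. So this is (4), and theorems 4.2 and 4.3 apply. □

**Remark 5.5.** By proposition 5.1, one cannot expect $a_*=a^\dagger$ in general. Suppose, in addition, that $f\geqslant c>0$ on $\omega$ and $\partial_\nu u^\dagger\leqslant0$ almost everywhere on $\partial\omega$, where $\nu$ is the outer normal. Then $a_*=a^\dagger$ on $\omega$.

This follows from a classical energy estimate (cf. [6]). With $\zeta=(a-a^\dagger)/a^\dagger$, identity (17) gives
$$\int_\omega\zeta A_a(u(a)-u^\dagger)=\frac12\int_{\partial\omega}\zeta^2a^\dagger\partial_\nu u^\dagger-\frac12\int_\omega f\zeta^2 .$$
Hence $\|a-a^\dagger\|_{L^2(\omega)}\leqslant C\|u(a)-u^\dagger\|_{H^2(\omega)}$. For $r=2$, interpolation between $L^2(\omega)$ and $H^3(\omega)$ also shows that the output of the algorithm has error $O(\delta^{1/3})$ in $L^2(\omega)$.

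## 6. Conclusions and future work

For nonzero $f\geqslant0$, the model problem of [19] violates the tangential cone condition on every interior window. Under (W1)–(W3), the unmodified LK iteration in $H^2(\Omega)$ is still a locally convergent regularization method. The observed part of the state contributes a cone-type remainder. The unobserved part contributes a compact error in the parameter space, whose total effect is controlled by the sum of the squared residuals.

Two restrictions remain. Section 3 uses the inner product of $X$, so the parameter spaces $W^{1,q}(\Omega)$ of [14, 19] are not covered by our convergence theorems. Estimate (22) is specific to the plane, so the three-dimensional problem requires a different construction of the defect.
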